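# Sharp Limits on the Semidefinite and Linear Relaxations of Robust Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Calafiore and El Ghaoui bound the worst-case weighted residual of an uncertain linear gaussian model by a semidefinite program (SDP), and then restrict the estimate to be linear in the data. This paper determines how much each step can lose under real linear-fractional uncertainty. We list all subspaces of perturbations for which their SDP is always exact. For every other subspace, the worst-case residual of the SDP estimate can exceed the optimum by an arbitrarily large factor. With $k$ unstructured blocks, and in the worst case over data of unit norm, linearity raises the SDP bound by a factor of at most $(2k)^{1/4}$. This factor is asymptotically sharp, and in some models the SDP estimate beats every linear estimate by a factor of order $k^{1/4}$. When the regression matrix and the two covariance factors carry one independent unstructured block each, the two steps together lose at most $\sqrt2$, and this constant is optimal.

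*Key words:* Robust estimation, Semidefinite relaxation, Structured uncertainty, Linear estimators, $\mathcal S$-procedure.

## 1 Introduction

When the regression matrix and the covariances of a linear gaussian model are uncertain, a natural estimate minimizes the largest weighted residual that the uncertainty can produce. This estimate is hard to compute. Building on [6], Calafiore and El Ghaoui [3] replace it by the solution of an SDP, and then by a linear estimate whose gain solves a second SDP. The resulting guarantees satisfy

$$\eta_{WCML}\le\eta_{RML}\le\eta_{RLE}.$$

In [3] the perturbation may range over the unit ball of any subspace of matrices. The first inequality is shown there to be an equality for unstructured perturbations, and neither gap is quantified otherwise. We study both gaps.

For the first gap, the closest earlier result is that of Meinsma, Shrivastava and Fu [12], who list the block-diagonal structures for which the scaled upper bound on the structured singular value $\mu$ is exact for complex data. Pal and Tomar [14] characterize the complex subspaces for which $\mu$ equals the operator norm. Treil [17] shows that the gap for $\mu$ is unbounded as the number of blocks grows, while finite guarantees are known for affine uncertainty [2]. We treat every real subspace, and prove a dichotomy for each fixed one: the SDP of [3] is either always exact or has no finite guarantee (Theorem 3). The exact cases reduce to the $\mathcal S$-lemma and to a repeated real scalar [7]. The new part is that there are no others, even approximately.

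For the second gap, linear estimates are known to be optimal under two quadratic constraints [13], and optimal up to logarithmic factors for many signal sets [8]. Those results concern the estimation error in a known model. For the residual criterion of [3], we find that the price of linearity grows as the fourth root of the number of blocks (Theorem 6). The upper bound uses the rank reduction of Barvinok and Pataki [1,15]. The lower bound combines Kashin's subspaces [9] with an uncertain covariance whose worst-case residual, and also its SDP bound, behave like the maximum norm.

The basic model of [3] has three independent blocks, a structure that is not on the exact list. Its blocks are connected without feedback between them, however, and we show that the total loss is then at most $\sqrt2$, which is sharp (Theorem 8). The examples that prove sharpness are collected in Section 4.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle X,Y\rangle=\operatorname{tr}X^TY$, and $e_i$ for the coordinate vectors. $X\succ0$ ($X\succeq0$) means that $X$ is symmetric and positive definite (semidefinite). We also use

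$$\sigma_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad \sigma_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad J=\sigma_1\sigma_2 .$$

## 2 Problem Statement

The data are $z=(y_s,x_s)$. The measurement $y_s\in\mathbb R^m$ has mean $C(\Delta)x$ and covariance $D(\Delta)$, and the a-priori estimate $x_s\in\mathbb R^n$ has covariance $P(\Delta)$. Here $D^{-1/2}$ is a square factor with $D^{-1}=(D^{-1/2})^TD^{-1/2}$, and similarly for $P$. Put

$$Q(\Delta)=\operatorname{diag}\big(D^{-1/2}(\Delta),P^{-1/2}(\Delta)\big),\qquad F(\Delta)=Q(\Delta)\begin{bmatrix}C(\Delta)\\ I\end{bmatrix}.$$

The worst-case maximum likelihood problem of [3] is

$$\eta_{WCML}(z)=\min_x\max_{\Delta\in\mathbf\Delta_1}\|F(\Delta)x-Q(\Delta)z\|,$$

where $\mathbf\Delta\subseteq\mathbb R^{p,q}$ is a nonzero subspace, called the *structure*, and $\mathbf\Delta_1$ is its unit ball in the operator norm. As in [3], the criterion contains no log-determinant term.

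### 2.1 LFT Uncertainty Models

A linear-fractional transformation (LFT) $M(\Delta)=M+L\Delta(I-H\Delta)^{-1}R$ maps an input $w$ to the output $Mw+Lv$, where

$$u=Rw+Hv,\qquad v=\Delta u .$$

All LFTs are assumed *well-posed*: $I-H\Delta$ is invertible on $\mathbf\Delta_1$. A *multiplier* is a quadratic form

$$\pi(u,v)=u^TTu+2u^TGv-v^TSv$$

such that $S\succ0$, $T\succ0$, and, for all $\Delta\in\mathbf\Delta$, $S\Delta=\Delta T$ and $G\Delta$ is skew-symmetric. Then $S^{1/2}\Delta=\Delta T^{1/2}$, so $\pi(u,\Delta u)\ge0$ on $\mathbf\Delta_1$. For $k$ independent unstructured blocks, the multipliers are $\sum_i\tau_i(\|u_i\|^2-\|v_i\|^2)$ with $\tau_i>0$.

### 2.2 Robustness Lemma and Its Dual

Let $\Psi$ be a quadratic form in the input and output, regarded as a function of $(w,v)$. By Lemma 1 of [3], $\Psi$ is positive on all input-output pairs with $w\ne0$ and $\Delta\in\mathbf\Delta_1$, provided that some multiplier satisfies

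$$\Psi(w,v)>\pi(Rw+Hv,v)\quad\text{for all }(w,v)\ne0. \tag{1}$$

We call $\mathbf\Delta$ *lossless* if this condition is also necessary, for every LFT and every $\Psi$.

Let $\eta(M)=\max_{\mathbf\Delta_1}\|M(\Delta)\|$. Let $\bar\eta(M)$ be the infimum of the $\eta$ for which (1) can be satisfied with $\Psi=\|w\|^2-\eta^{-2}\|Mw+Lv\|^2$. Then $\eta(M)\le\bar\eta(M)$, with equality for lossless structures.

If some multiplier has $\pi(Hv,v)<0$ for all $v\ne0$, then $\bar\eta(M)<\infty$: take a small multiple of $\pi$ and a large $\eta$. This holds in particular when $\|H\|<1$.

Call a finite family $(w_j,v_j)$, with $u_j=Rw_j+Hv_j$, *admissible* if $\sum_j\pi(u_j,v_j)\ge0$ for every multiplier.

**Lemma 1** *No multiplier satisfies (1) if and only if some nonzero admissible family has $\sum_j\Psi(w_j,v_j)\le0$. In particular, if $\bar\eta(M)<\infty$, every admissible family satisfies*

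$$\sum_j\|Mw_j+Lv_j\|^2\le\bar\eta(M)^2\sum_j\|w_j\|^2 .$$

**PROOF.** Summing (1) over the family proves the "if" part and the inequality. Conversely, suppose the convex set of forms $\Psi-\pi$ contains no positive definite form. Separation gives a nonzero $Z\succeq0$ with $\langle\Psi-\pi,Z\rangle\le0$ for all $\pi$. Scaling $\pi$ shows that $\langle\pi,Z\rangle\ge0\ge\langle\Psi,Z\rangle$. Write $Z=\Xi\Xi^T$ and take the columns of $\Xi$. □

To *rotate* a family is to replace $\Xi$ by $\Xi O$ with $O$ orthogonal. This preserves the sum of every quadratic form over the family. If one form has a nonnegative sum, some rotation makes it nonnegative on every member [16], because a symmetric matrix is orthogonally similar to one with constant diagonal.

With the separation argument above, this gives the strict $\mathcal S$-lemma: if $\Psi>0$ at all nonzero points where a form $\psi$ is nonnegative, then $\Psi-\tau\psi$ is positive definite for some $\tau>0$.

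The next lemma expresses the familiar fact that multipliers also cover operator-valued perturbations; see [11]. In $M(\tilde\Delta)$, each coefficient of the LFT is tensored with an identity matrix.

**Lemma 2** *Let $\tilde\Delta=\sum_l\Delta_l\otimes X_l$, with $\Delta_l\in\mathbf\Delta$ and $\|\tilde\Delta\|\le1$, and suppose $M(\tilde\Delta)$ is defined. Assume that either all $X_l$ are symmetric, or $u^TG\Delta_lu'=0$ for all multipliers, all $l$, and all $u,u'$ in the range of $[R\ \ H]$. Then $\bar\eta(M)\ge\|M(\tilde\Delta)\|$.*

**PROOF.** For any input $\sum_jw_j\otimes e_j$, write the internal signals as $\tilde u=\sum_ju_j\otimes e_j$ and $\tilde\Delta\tilde u=\sum_jv_j\otimes e_j$. With $a=(T^{1/2}\otimes I)\tilde u$,

$$\sum_j\pi(u_j,v_j)=\|a\|^2-\|\tilde\Delta a\|^2+2\tilde u^T\Big(\sum_lG\Delta_l\otimes X_l\Big)\tilde u .$$

Either assumption makes the last term vanish. The family is therefore admissible, and Lemma 1 applies. □

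## 3 Conservatism of the Robust Estimates

Fix a representation

$$[F(\Delta)\ \ Q(\Delta)]=[F\ \ Q]+L\Delta(I-H\Delta)^{-1}[R_F\ \ R_Q],\qquad A=\begin{bmatrix}F\\R_F\end{bmatrix},\quad \mathcal G=\begin{bmatrix}Q\\R_Q\end{bmatrix}.$$

In [3] the robustness lemma is applied to the transposed residual. Accordingly, for a multiplier $\pi$ of $\mathbf\Delta^T$, let $\Theta(\pi)$ be the matrix of the form

$$\|w\|^2-\pi(L^Tw+H^Tv,v)$$

in $\xi=(w,v)$. This is the matrix (13) of [3]. The SDPs of Theorems 3 and 5 of [3] are

$$\eta_{RML}(z)=\inf_{x,\pi,\eta>0}\ \{\eta:\ \Theta(\pi)\succ\eta^{-2}(Ax-\mathcal Gz)(Ax-\mathcal Gz)^T\}, \tag{2}$$

$$\nu_{RLE}=\inf_{K,\pi,\nu>0}\ \{\nu:\ \Theta(\pi)\succ\nu^{-2}(AK-\mathcal G)(AK-\mathcal G)^T\}. \tag{3}$$

Both are feasible exactly when some $\Theta(\pi)$ is positive definite. The estimate $\hat x_{RML}$ minimizes over $x$ the infimum of (2) in the other variables.

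The guarantee of the linear estimate is $\eta_{RLE}=\nu_{RLE}\|z\|$. Since it depends only on $\|z\|$, we compare $\nu_{RLE}$ with

$$\nu_{WCML}=\sup_{\|z\|=1}\eta_{WCML}(z),\qquad \nu_{RML}=\sup_{\|z\|=1}\eta_{RML}(z).$$

The true performance of the best linear gain is

$$\nu_{LIN}=\inf_K\max_{\mathbf\Delta_1}\|F(\Delta)K-Q(\Delta)\|\le\nu_{RLE}.$$

### 3.1 Robust ML Estimation

Let $\mathcal U$ be the sum of the row spaces, and $\mathcal V$ the sum of the column spaces, of the matrices in $\mathbf\Delta$. We call $\mathbf\Delta$

- *norm-transitive* if, for all unit vectors $u\in\mathcal U$ and $v\in\mathcal V$, some $\Delta\in\mathbf\Delta_1$ has $\Delta u=v$;
- *scalar* if it is spanned by one matrix whose nonzero singular values are equal.

Both properties are invariant under transposition. For the first, note that a contraction mapping a unit vector $u$ to a unit vector $v$ also satisfies $\Delta^Tv=u$.

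**Theorem 3** *For a nonzero subspace $\mathbf\Delta\subseteq\mathbb R^{p,q}$, the following are equivalent.*

*(a) $\mathbf\Delta$ is lossless.*

*(b) $\eta_{RML}=\eta_{WCML}$ for all models with structure $\mathbf\Delta$ and all data.*

*(c) There is a finite $\gamma$ such that $\eta_{RML}\le\gamma\,\eta_{WCML}$ for all such models and data for which (2) is feasible.*

*(d) $\mathbf\Delta$ is norm-transitive or scalar.*

*If these conditions fail, then for every $\gamma$ there is a problem with $n=m=1$, known variances and (2) feasible, in which the true worst-case residual of $\hat x_{RML}$ exceeds $\gamma\,\eta_{WCML}$.*

The main step is the following lemma, which is proved in Appendix A.

**Lemma 4** *If $\mathbf\Delta$ is neither norm-transitive nor scalar, then $\bar\eta(\varphi)/\eta(\varphi)$ is unbounded over the scalar-valued LFTs $\varphi$ with $\eta(\varphi)>0$ and $\bar\eta(\varphi)<\infty$.*

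**PROOF of Theorem 3.** We first show that (d) implies (a). It suffices to rotate any admissible family so that every member has $v_j\in\mathbf\Delta_1u_j$. Indeed, by well-posedness each nonzero member then has $w_j\ne0$. A form $\Psi$ that is positive on the input-output pairs thus has a positive sum over every nonzero admissible family, and Lemma 1 gives (1).

A multiplier of the structure restricted to $\mathcal U,\mathcal V$ extends by taking $T=\epsilon I$ on $\mathcal U^\perp$ and $S=\epsilon^{-1}I$ on $\mathcal V^\perp$. Letting $\epsilon\to0$ shows that all $v_j$ lie in $\mathcal V$, and that the projected family is admissible. We may therefore take $\mathcal U=\mathbb R^q$ and $\mathcal V=\mathbb R^p$.

In the norm-transitive case, rotate so that $\|v_j\|\le\|u_j\|$ for all $j$.

In the scalar case we follow [7]. Choose bases in which $\mathbf\Delta=\mathbb RI$, and let $U,V$ have columns $u_j,v_j$. Admissibility means that $VV^T\preceq UU^T$ and that $UV^T$ is symmetric. Hence $X_0=U^+V$ is a contraction and $V=UX_0$. Split the space on which $X_0$ acts into the row space of $U$ and its orthogonal complement. The second block row of $X_0$ is zero. The first is $[X_1\ \ BY]$, where $X_1$ is symmetric, $B=(I-X_1^2)^{1/2}$ and $\|Y\|\le1$. Then

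$$X=\begin{bmatrix}I&0\\0&Y^T\end{bmatrix}\begin{bmatrix}X_1&B\\B&-X_1\end{bmatrix}\begin{bmatrix}I&0\\0&Y\end{bmatrix}$$

is a symmetric contraction, since the middle factor is orthogonal, and $V=UX$. Rotating to an eigenbasis of $X$ gives $v_j=\delta_ju_j$ with $|\delta_j|\le1$.

Thus (d) implies (a). Conversely, (a) gives $\bar\eta=\eta$, and hence (d) by Lemma 4. Since (d) also makes $\mathbf\Delta^T$ lossless, it implies (b), which implies (c).

Finally, suppose (d) fails, and take $\varphi$ from Lemma 4 for $\mathbf\Delta^T$. Set

$$C(\Delta)=\varphi(\Delta^T)^T,\quad D=1,\quad P^{-1/2}=\bar\eta(\varphi),\quad y_s=0,\quad x_s=1 .$$

For fixed $x$, the squared value of (2) is $\bar\eta(\varphi)^2\big(x^2+(x-1)^2\big)$, so $\hat x_{RML}=1/2$. The true residual of this estimate is at least $\bar\eta(\varphi)/2$, from the prior term alone. The choice $x=1$ gives $\eta_{WCML}\le\eta(\varphi)$. This proves the last statement and shows that (c) fails. □

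**Remark 5** *Norm-transitive structures can be small. By duality, $\max_{\mathbf\Delta_1}v^T\Delta u$ is the least nuclear norm in $vu^T+\mathbf\Delta^\perp$. The uniform low-rank recovery theorem of [4] therefore shows that a random subspace, whose dimension is a sufficiently large constant times $p+q$, is norm-transitive with high probability.*

*The space of $N\times N$ Hankel matrices, $N\ge3$, is not norm-transitive, since on it $(e_1-e_2)^T\Delta(e_1+e_2)=(e_1-e_3)^T\Delta e_1\le\sqrt2\,\|\Delta\|$. Reversing the rows gives the same conclusion for Toeplitz matrices.*

### 3.2 Robust Linear Estimation

Let $s$ be the dimension of the span of the multipliers in (2), so that $s=k$ for $k$ independent unstructured blocks. Let $r$ be the largest integer with $r(r+1)/2\le s+1$.

**Theorem 6**

*(i) For every model in which (2) is feasible,*

$$\nu_{RML}\le\nu_{RLE}\le\sqrt r\;\nu_{RML}\le(2s)^{1/4}\,\nu_{RML}.$$

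*(ii) The supremum of $\nu_{RLE}/\nu_{RML}$ over such models with $k$ independent scalar uncertainties equals $\sqrt r$ when $k+1$ is not a triangular number, and is at least $\sqrt{r-1}$ otherwise. It is thus $(1+o(1))(2k)^{1/4}$.*

*(iii) There is an absolute constant $c_0>0$ such that, for each $k\ge2$, some model with $k$ independent scalar uncertainties, and with $C$ and $P$ known, has*

$$\nu_{LIN}\ge c_0\,k^{1/4}\,\nu_{RML}>0 .$$

**PROOF.** Parts (ii) and (iii) are proved in Section 4. In (i), the first inequality follows by taking $x=Kz$, and the last from $r^2\le2s$.

Let $0<\nu<\nu_{RLE}$. For $\Theta\succ0$,

$$\min_x\,(Ax-\mathcal Gz)^T\Theta^{-1}(Ax-\mathcal Gz)=\max\{(\xi^T\mathcal Gz)^2:\ A^T\xi=0,\ \xi^T\Theta\xi\le1\}, \tag{4}$$

and the minimizer can be taken linear in $z$. Hence no $\pi$ makes both $\Theta(\pi)$ and the restriction of $\Theta(\pi)-\nu^{-2}\mathcal G\mathcal G^T$ to $\ker A^T$ positive definite. By separation, there are $Z_1,Z_2\succeq0$, not both zero, with $A^TZ_1=0$ and

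$$\langle\Theta(\pi),Z_1+Z_2\rangle\le\nu^{-2}\operatorname{tr}\mathcal G^TZ_1\mathcal G\quad\text{for all }\pi. \tag{5}$$

Consider the matrices $Z\succeq0$ supported on $\ker A^T$ that satisfy $\langle\Theta(\pi),Z\rangle=\langle\Theta(\pi),Z_1\rangle$ for all $\pi$. This set is defined by at most $s+1$ linear equations. It is compact, because some $\Theta(\pi)$ is positive definite.

By [1,15], an extreme point of the intersection of a semidefinite cone with $s+1$ hyperplanes has rank $r'$ with $r'(r'+1)/2\le s+1$. Replace $Z_1$ by an extreme point that maximizes $\operatorname{tr}\mathcal G^TZ\mathcal G$. Then (5) still holds, $Z_1+Z_2\ne0$, and $\operatorname{rank}Z_1\le r$.

Let $\lambda$ be the largest eigenvalue of $\mathcal G^TZ_1\mathcal G$, with unit eigenvector $z$. Any $(x,\pi,\eta)$ feasible in (2) for this $z$ satisfies

$$\eta^{-2}\lambda=\eta^{-2}(Ax-\mathcal Gz)^TZ_1(Ax-\mathcal Gz)<\langle\Theta(\pi),Z_1+Z_2\rangle\le\nu^{-2}r\lambda .$$

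Hence $\nu\le\sqrt r\,\eta_{RML}(z)$, which proves (i). □

The proof of the bound $\sqrt r$ uses only that $\Theta$ is affine on a convex set of dimension at most $s$ and is positive definite somewhere on it. We will also apply it with some multiplier parameters held fixed.

**Remark 7** *For one unstructured block, $r=1$ and $\nu_{RLE}=\nu_{WCML}$. Also, when $C$ is known and the representation satisfies $A=\mathcal G[C^T\ I]^T$, the minimizing gain in (4) satisfies $K[C^T\ I]^T=I$. The unbiasedness constraint in Theorem 6 of [3] then costs nothing.*

### 3.3 One Block for Each Uncertain Matrix

We now consider the basic model of [3].

**Theorem 8** *Let $C(\Delta_c)$, $D^{-1/2}(\Delta_d)$ and $P^{-1/2}(\Delta_p)$ be LFTs in three independent unstructured blocks of any sizes. Represent $[F(\Delta)\ Q(\Delta)]$ by their series connection, in which each block occurs once and a known matrix has no block. Then*

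$$\eta_{RML}(z)\le\sqrt2\,\eta_{WCML}(z)\ \text{ for all }z,\qquad \nu_{RLE}\le\sqrt2\,\nu_{WCML}.$$

*Neither constant can be lowered, even with $n=1$, $m=2$, $P$ known, and scalar $\Delta_c,\Delta_d$.*

**PROOF.** For $i\in\{d,p\}$, let the transposed LFT of the corresponding covariance factor have input $w_i$, internal signals $u_i,v_i$, and output $h_i$. The transposed LFT of $C$ has input $h_d$ and internal signals $u_c,v_c$. Well-posedness means $\|H_i\|<1$ for each of the three blocks. We have

$$\xi^T\Theta\xi=\theta_d+\theta_p+\tau_c(\|v_c\|^2-\|u_c\|^2),\qquad \theta_i=\|w_i\|^2+\tau_i(\|v_i\|^2-\|u_i\|^2).$$

Let $N_d(f)=\max_{\Delta_d}\|D^{-1/2}(\Delta_d)f\|$, and define $N_p$ likewise. We claim that one choice of $\tau_i$ makes $\theta_i$ positive definite and gives

$$(f^Th_i)^2\le2N_i(f)^2\,\theta_i\quad\text{for all }f,\ w_i,\ v_i. \tag{6}$$

This is clear for a known factor. Otherwise, drop the index and complete the square:

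$$\|v\|^2-\|L^Tw+H^Tv\|^2=\|\tilde v\|^2-\|\tilde Lw\|^2,$$

$$\tilde v=(I-HH^T)^{1/2}v-(I-HH^T)^{-1/2}HL^Tw,\qquad \tilde L=(I-H^TH)^{-1/2}L^T.$$

Write $f^Th=a^Tw+b^T\tilde v$. Let $\rho=\|\tilde L\|>0$, with unit right singular vector $w_0$. Since $\|\tilde Lw\|\ge\rho|w_0^Tw|$,

$$N(f)=\max_{\|w\|\le1}\big(a^Tw+\|b\|\,\|\tilde Lw\|\big)\ge\max_\pm\big\|a\pm\rho\|b\|w_0\big\|\ge\big(\|a\|^2+\rho^2\|b\|^2\big)^{1/2}.$$

With $\tau=1/(2\rho^2)$ we get $2\theta\ge\|w\|^2+\|\tilde v\|^2/\rho^2$. The Cauchy–Schwarz inequality now gives (6).

Fix these $\tau_d,\tau_p$, and let $x$ attain $\eta_{WCML}(z)$. Suppose $\xi\ne0$ and $\|v_c\|\le\|u_c\|$. Then $v_c=\Delta_c^Tu_c$ for some contraction $\Delta_c$, and

$$\xi^T(Ax-\mathcal Gz)=h_d^T(C(\Delta_c)x-y_s)+h_p^T(x-x_s).$$

By (6), Cauchy–Schwarz and the independence of the blocks, the square of this quantity is at most $2\eta_{WCML}(z)^2(\theta_d+\theta_p)$. Moreover $\theta_d+\theta_p>0$. Otherwise $w_d,w_p,v_d,v_p$ would vanish, and $\|H_c\|<1$ would force $v_c=0$.

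For each $\eta>\sqrt2\,\eta_{WCML}(z)$, the strict $\mathcal S$-lemma therefore gives a $\tau_c>0$ satisfying (2). This proves the first inequality, with $\tau_d,\tau_p$ independent of $z$. Only $\tau_c$ remains free, so the proof of Theorem 6(i) applies with $r=1$ and gives the second inequality. Sharpness is shown in Section 4.3. □

## 4 Examples

The first two examples share one construction. Let $a_l,b_l\in\mathbb R^m$, $l=1,\dots,k$, satisfy $\sum_la_la_l^T=\sum_lb_lb_l^T=I$. For $\Lambda>0$, put

$$D^{-1/2}(\delta)=W(\delta)=\Big((1+\Lambda)I-\Lambda\sum_l\delta_l\,a_lb_l^T\Big)^{-1},\qquad|\delta_l|\le1 .$$

We represent $h=W(\delta)^Tw$ by

$$h=\frac{w+\Lambda\sum_lb_lv_l}{1+\Lambda},\qquad u_l=a_l^Th,\qquad v_l=\delta_lu_l .$$

Here $\|H\|=\Lambda/(1+\Lambda)<1$. The part of $\Theta$ belonging to the measurements is $\theta=\|w\|^2+\sum_l\tau_l(v_l^2-u_l^2)$.

**Lemma 9** *Suppose that $|t_l|\le t$, $\gamma>0$, $\Lambda>t+t^2/\gamma$, and*

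$$E:=I+\sum_lt_l(b_lb_l^T-a_la_l^T)\succeq ff^T+\gamma I .$$

*Then $\tau_l=\Lambda+t_l$ makes $\theta-(f^Th)^2$ positive definite. Thus the SDP bound on $\|W(\delta)f\|$ is at most $1$.*

**PROOF.** Use the coordinates $h$ and $d_l=v_l-b_l^Th$, in which $w=h-\Lambda\sum_lb_ld_l$. On expanding, the cross terms of order $\Lambda$ cancel, and

$$\theta=h^TEh+\Lambda^2\Big\|\sum_lb_ld_l\Big\|^2+\sum_l(\Lambda+t_l)d_l^2+2\sum_lt_ld_l\,b_l^Th .$$

Hence $\theta-(f^Th)^2\ge\gamma\|h\|^2-2t\|h\|\|d\|+(\Lambda-t)\|d\|^2$, which is positive for $(h,d)\ne0$. □

Adding uncertainties that do not enter the model changes none of the optimal values. We use this to pass to larger $k$.

### 4.1 Every Linear Estimate Loses a Factor of Order $k^{1/4}$

Let $m\ge2$ be the largest integer with $m(m-1)\le k$, so that $k<2m^2$. For each $i<j$ and each sign, take

$$b=\frac{e_i\pm e_j}{\sqrt{2(m-1)}},\qquad a=\frac{e_i\mp e_j}{\sqrt{2(m-1)}},$$

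and let $\Lambda=m^2$. The coefficients $t_l=\pm(m-1)f_if_j/2$ give $E=ff^T+\operatorname{diag}(1-f_i^2)$. If $\|f\|_\infty\le1/\sqrt2$, Lemma 9 applies with $\gamma=1/2$ and $t=m/4$. By homogeneity, the SDP bound on $\|W(\delta)f\|$ is at most $\sqrt2\,\|f\|_\infty$ for every $f$.

For fixed $i$, we have $|a_l^Te_i|=|b_l^Te_i|$ for all $l$. Choosing signs with $\delta_la_l^Te_i=b_l^Te_i$ gives $W(\delta)^Te_i=e_i$. Therefore

$$\max_\delta\|W(\delta)f\|\ge\|f\|_\infty. \tag{7}$$

Kashin's theorem [9] gives an absolute constant $\kappa$ and a subspace of $\mathbb R^m$, of dimension $n=\lfloor m/2\rfloor$, whose distance in the maximum norm from any $y$ is at most $\kappa\|y\|/\sqrt m$. Let the columns of $C$ be an orthonormal basis of this subspace, and let $P=mI$.

For $\|z\|=1$, choose $x$ with $\|Cx-y_s\|_\infty\le\kappa/\sqrt m$. Then $\|x\|\le1+\kappa$, so

$$\nu_{RML}^2\le\frac{2\kappa^2+(2+\kappa)^2}{m}.$$

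For a linear estimate $x=K_yy_s+K_xx_s$, take $x_s=0$. The matrix $CK_y$ has rank at most $n$, so the squared Frobenius norm of $CK_y-I$ is at least $m-n$. Some row of $CK_y-I$ therefore has norm at least $1/\sqrt2$, and (7) gives $\nu_{LIN}\ge1/\sqrt2$. Also $\nu_{RML}>0$, since $n<m$. This proves Theorem 6(iii).

### 4.2 The Factor $\sqrt r$

Let $m\ge2$ and $k=m(m+1)/2$. Identify $\mathbb R^m$ with the vectors of $\mathbb R^{m+1}$ whose coordinates sum to zero. Let the $b_l$ be the vectors $(e_i-e_j)/\sqrt{m+1}$, $i<j$, and put $a_l=b_{l+1}$ cyclically.

The $k$ matrices $b_lb_l^T$ sum to the identity, have equal traces, and are linearly independent. Hence the differences $b_lb_l^T-a_la_l^T$ span all symmetric matrices of trace zero.

Take $n=1$, $C=0$ and $P=1$, and fix $0<\gamma<1$. If $\|f\|^2=(1-\gamma)m$, then $ff^T+\gamma I$ has trace $m$. It therefore equals $E$ for coefficients $t_l$ that are bounded uniformly in $f$. For large $\Lambda$, Lemma 9 and the choice $x=x_s$ give

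$$\nu_{RML}\le\big((1-\gamma)m\big)^{-1/2}.$$

Now evaluate (3) at the $m$ vectors for which $h$ runs over an orthonormal basis, $d=0$, and the prior component is zero. At these vectors $w=h$ and $A^T\xi=0$. Summing gives

$$m+\sum_l\tau_l(\|b_l\|^2-\|a_l\|^2)>m\,\nu^{-2}.$$

The sum over $l$ vanishes, so $\nu_{RLE}\ge1$. Letting $\gamma\to0$ shows that the supremum in Theorem 6(ii) is at least $\sqrt m$ whenever $m(m+1)/2\le k$. The case $m=1$ is trivial. Together with part (i), this proves part (ii).

### 4.3 The Factor $\sqrt2$

For $\epsilon>0$, let

$$C(\delta_c)=\frac1{2\epsilon}\begin{bmatrix}1+\delta_c\\1-\delta_c\end{bmatrix},\qquad D^{-1/2}(\delta_d)=\epsilon\begin{bmatrix}\epsilon&0\\\delta_d&1\end{bmatrix},\qquad P^{-1/2}=\frac1\epsilon .$$

The second entry of $D^{-1/2}C$ is $\frac12\big(\delta_d(1+\delta_c)+1-\delta_c\big)$, whose modulus is at most $1$. The estimate $x=x_s$ therefore gives

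$$\nu_{WCML}^2\le1+3\epsilon^2+\epsilon^4 .$$

This entry is a form of the Bell expression for which Tsirelson [5] found the ratio $\sqrt2$. Substituting $\sigma_1$ for $\delta_c$ and $\sigma_2$ for $\delta_d$ turns it into $e_2(e_1+e_2)^T$, which has norm $\sqrt2$. For $y_s=0$ and $x_s=1$, Lemma 2 yields

$$\nu_{RLE}^2\ge\eta_{RML}(z)^2\ge\min_x\Big(2x^2+\frac{(x-1)^2}{\epsilon^2}\Big)=\frac2{1+2\epsilon^2}.$$

Letting $\epsilon\to0$ completes the proof of Theorem 8.

## 5 Conclusions

The exactness statement of [3] extends to norm-transitive and scalar structures, and to no others, even up to a constant factor. Linearity costs at most $(2k)^{1/4}$ with $k$ unstructured blocks, and no other choice of linear gain can improve this order in general. With one independent unstructured block for each uncertain matrix, the sharp total loss is $\sqrt2$.

These results concern the residual criterion and the multipliers of [3]. They do not address the estimation error or richer classes of multipliers. The best constant in Theorem 6(iii), and the exact supremum in Theorem 6(ii) when $k+1$ is triangular, are not determined here.

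## A Appendix

**Proof of Lemma 4**

Assume that $\bar\eta(\varphi)/\eta(\varphi)$ is bounded over the LFTs in the statement. We show that $\mathbf\Delta$ is norm-transitive or scalar. Throughout, $0<c<1$.

*Step 1: the multipliers determine the sets $\mathbf\Delta_1a$.* For $a\in\mathbb R^q$, let

$$\mathcal E(a)=\{v:\ v^TSv\le a^TTa\text{ for all multipliers}\}.$$

This compact convex set contains $\mathbf\Delta_1a$. We claim that the two sets are equal.

First, $a^TGv=0$ for every $v\in\mathcal E(a)$ and every multiplier. Suppose instead that $a^TG_0v_0\ne0$. The LFT $\varphi(\Delta)=\epsilon+a^TG_0\Delta a$, with $R=a$ and $H=0$, is identically $\epsilon$ on $\mathbf\Delta$. The family with members $(w,v)=(1,0)$ and $(0,v_0)$ is admissible, because neither member has a $G$ term. Lemma 1 gives $\bar\eta(\varphi)\ge|a^TG_0v_0|$, a contradiction as $\epsilon\downarrow0$.

Next, suppose $\mathcal E(a)\ne\mathbf\Delta_1a$. By separation, there are $b$ and $v_0\in\mathcal E(a)$ with

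$$\alpha:=\max_{\mathbf\Delta_1}b^T\Delta a<\max_{v\in\mathcal E(a)}b^Tv=b^Tv_0=1 .$$

Consider the LFT with $u=a(w+cb^Tv)$ and output $w+cb^Tv$. It is $\varphi(\Delta)=(1-cb^T\Delta a)^{-1}$, so $1\le\eta(\varphi)\le1/(1-\alpha)$. The single member $(w,v)=(1-c,v_0)$ has $u=a$, and is admissible by the previous paragraph. Hence $\bar\eta(\varphi)\ge1/(1-c)$.

It remains to check that $\bar\eta(\varphi)$ is finite. If not, Lemma 1, applied to the form $\Psi=0$ in the variable $v$ alone, gives a nonzero admissible family with all $w_j=0$. Rotate it so that $b^Tv_j=0$ for $j\ge2$. The multipliers with $G=0$ give

$$\sum_jv_j^TSv_j\le c^2(b^Tv_1)^2\,a^TTa .$$

Thus $b^Tv_1\ne0$ and $v_1/(cb^Tv_1)\in\mathcal E(a)$. This vector has inner product $1/c>1$ with $b$, which is impossible. Letting $c\to1$ now contradicts boundedness, and the claim follows.

*Step 2: reduction to a block structure.* Consider all symmetric pairs $(S,T)$ with $S\Delta=\Delta T$ on $\mathbf\Delta$. Let $\hat{\mathbf\Delta}\supseteq\mathbf\Delta$ be the space of all matrices that satisfy these equations. Then $\mathbf\Delta_1a\subseteq\hat{\mathbf\Delta}_1a\subseteq\mathcal E(a)$, so

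$$\mathbf\Delta_1a=\hat{\mathbf\Delta}_1a\quad\text{for all }a. \tag{A.1}$$

Well-posedness, the value $\eta$, and the condition $a^TG\Delta a=0$ depend only on these sets. The two structures also have the same pairs $(S,T)$. They therefore have the same multipliers, and the ratio $\bar\eta/\eta$ is bounded for $\hat{\mathbf\Delta}$ as well.

Let $\mathcal C$ be the real algebra generated by the matrices $\operatorname{diag}(T,S)$. It is closed under transposition, and $\hat{\mathbf\Delta}$ is the space of $\mathcal C$-linear maps $\mathbb R^q\to\mathbb R^p$. The structure theorem for real matrix $*$-algebras (see [10]) gives orthogonal decompositions

$$\mathbb R^q=\bigoplus_i\mathbb F_i^{\,q_i\times\ell_i},\qquad\mathbb R^p=\bigoplus_i\mathbb F_i^{\,p_i\times\ell_i},\qquad\mathbb F_i\in\{\mathbb R,\mathbb C,\mathbb H\}.$$

Here $\mathcal C$ acts as all right multiplications by $\bigoplus_i\mathbb F_i^{\ell_i\times\ell_i}$, and $\hat{\mathbf\Delta}$ consists of all left multiplications by $\bigoplus_i\mathbb F_i^{p_i\times q_i}$. Since $\mathcal C$ is generated by symmetric elements, $\ell_i=1$ forces $\mathbb F_i=\mathbb R$. Call a summand *active* if $p_iq_i>0$. At least one summand is active.

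*Step 3: three excluded cases.* Each LFT below has $\|H\|<1$, so its $\bar\eta$ is finite.

*(1) Two active summands.* For $j=1,2$, let $a_j\in\mathbb R^q$, $b_j\in\mathbb R^p$ and $\Delta_j\in\hat{\mathbf\Delta}$ be the $(1,1)$ matrix units of summand $j$. Then $\Delta_ja_j=b_j$ and $\Delta_ja_i=0$ for $i\ne j$. Skew-symmetry of $G\Delta_j$ gives $a_i^TGb_j=0$ for all $i,j\in\{1,2\}$. Take

$$u=(w+cb_2^Tv)\,a_1+(w-cb_1^Tv)\,a_2,$$

with output $(b_1+b_2)^Tv$. In terms of $\delta_j=b_j^T\Delta a_j\in[-1,1]$,

$$\varphi=\frac{\delta_1+\delta_2}{1+c^2\delta_1\delta_2}.$$

The inequalities $(1\pm c\delta_1)(1\pm c\delta_2)>0$ give $\eta(\varphi)\le1/c$, and clearly $\eta(\varphi)>0$. Lemma 2 applies to $(\Delta_1+\Delta_2)\otimes J$ under its second assumption. Since $J^2=-I$, it gives $\bar\eta(\varphi)\ge2/(1-c^2)$. The ratio is unbounded as $c\to1$.

There is thus exactly one active summand, which we number $1$.

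*(2) $\ell_1\ge2$ and $p_1q_1\ge2$.* Suppose $p_1\ge2$. Let $u$ vanish except for two real entries $(u_{11},u_{12})$, which form a vector $a\in\mathbb R^2$. For $j=1,2$, let $b_j\in\mathbb R^2$ be the real part of $(v_{j1},v_{j2})$. When $v=\Delta u$, we have $b_j=\delta_ja$, where $\delta_j=\operatorname{Re}\Delta_{j1}$ and $\delta_1^2+\delta_2^2\le1$.

Set $a=e_1w+c(\sigma_1b_1+\sigma_2b_2)/\sqrt2$, with output $e_1^Ta$. Then

$$\varphi=e_1^T\Big(I-\frac c{\sqrt2}(\delta_1\sigma_1+\delta_2\sigma_2)\Big)^{-1}e_1 .$$

Since $\|\delta_1\sigma_1+\delta_2\sigma_2\|\le1$, we have $1\le\eta(\varphi)<4$.

Substitute $\sigma_j/\sqrt2$ for $\Delta_{j1}$, $j=1,2$, and zero for the other entries. This is a contraction with symmetric coefficients. The matrix to be inverted becomes $I-c\Sigma$, where

$$\Sigma=\tfrac12(\sigma_1\otimes\sigma_1+\sigma_2\otimes\sigma_2)$$

is a symmetric contraction that fixes $e_1\otimes e_1+e_2\otimes e_2$. Lemma 2 gives $\bar\eta(\varphi)\ge1/(2(1-c))$, which is unbounded. If instead $q_1\ge2$, transpose both the LFT and the substitution.

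*(3) $\ell_1\ge2$, $p_1=q_1=1$, and $\mathbb F_1\ne\mathbb R$.* Here $v_j=\delta u_j$ with $\delta\in\mathbb F_1$. Take $u_1=w\in\mathbb R$, $u_2=\bar v_1/2$, and all other entries of $u$ zero. Let the output be $\epsilon w$ plus the coefficient of the imaginary unit $\mathrm i$ in $v_2$. Since $v_2=|\delta|^2w/2$ is real, $\varphi\equiv\epsilon$.

Substituting the contraction $(\sigma_1+\mathrm i\sigma_2)/2$ for $\delta$ gives

$$\epsilon I+\tfrac18(\sigma_2\sigma_1-\sigma_1\sigma_2)=\epsilon I-\tfrac14J .$$

By Lemma 2, $\bar\eta(\varphi)\ge1/4$, and the ratio is unbounded as $\epsilon\downarrow0$.

*Step 4: the remaining cases.* The only active summand is real, and either $\ell_1=1$ or $p_1=q_1=1$. In the first case, $\hat{\mathbf\Delta}$ consists of all linear maps between the active subspaces, and (A.1) shows that $\mathbf\Delta$ is norm-transitive. In the second case, $\hat{\mathbf\Delta}$ is the line spanned by an isometry between those subspaces, so $\mathbf\Delta=\hat{\mathbf\Delta}$ is scalar. □

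## References

[1] A. Barvinok, "Problems of distance geometry and convex properties of quadratic maps." *Discrete Comput. Geom.*, vol.13, pp.189–202, 1995.

[2] A. Ben-Tal, A. Nemirovski, and C. Roos, "Extended matrix cube theorems with applications to $\mu$-theory in control." *Math. Oper. Res.*, vol.28, pp.497–523, 2003.

[3] G. Calafiore and L. El Ghaoui, "Robust maximum likelihood estimation in the linear model." *Automatica*, vol.37, pp.573–580, 2001.

[4] E.J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements." *IEEE Trans. Inform. Theory*, vol.57, pp.2342–2359, 2011.

[5] B.S. Cirel'son (Tsirelson), "Quantum generalizations of Bell's inequality." *Lett. Math. Phys.*, vol.4, pp.93–100, 1980.

[6] L. El Ghaoui and H. Lebret, "Robust solutions to least-squares problems with uncertain data." *SIAM J. Matrix Anal. Appl.*, vol.18, pp.1035–1064, 1997.

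[7] T. Iwasaki, G. Meinsma, and M. Fu, "Generalized S-procedure and finite frequency KYP lemma." *Math. Probl. Eng.*, vol.6, pp.305–320, 2000.

[8] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss." *Ann. Statist.*, vol.46, pp.1603–1629, 2018.

[9] B.S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions." *Math. USSR Izv.*, vol.11, pp.317–333, 1977.

[10] T. Maehara and K. Murota, "A numerical algorithm for block-diagonal decomposition of matrix $*$-algebras with general irreducible components." *Japan J. Indust. Appl. Math.*, vol.27, pp.263–293, 2010.

[11] G. Meinsma, T. Iwasaki, and M. Fu, "When is $(D,G)$-scaling both necessary and sufficient." *IEEE Trans. Aut. Control*, vol.45, pp.1755–1759, 2000.

[12] G. Meinsma, Y. Shrivastava, and M. Fu, "A dual formulation of mixed $\mu$ and on the losslessness of $(D,G)$ scaling." *IEEE Trans. Aut. Control*, vol.42, pp.1032–1036, 1997.

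[13] A.A. Melkman and C.A. Micchelli, "Optimal estimation of linear operators in Hilbert spaces from inaccurate data." *SIAM J. Numer. Anal.*, vol.16, pp.87–105, 1979.

[14] S. Pal and N. Tomar, "Rigidity of the structured singular value and applications." arXiv:2603.26312, 2026.

[15] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues." *Math. Oper. Res.*, vol.23, pp.339–358, 1998.

[16] J.F. Sturm and S. Zhang, "On cones of nonnegative quadratic functions." *Math. Oper. Res.*, vol.28, pp.246–267, 2003.

[17] S. Treil, "The gap between complex structured singular value $\mu$ and its upper bound is infinite." Preprint, 1999.
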